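\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Bounds on the Confirmation Bias of Individual Templates in Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $K$-means or expectation-maximization is applied to pure noise, the first iterate resembles the templates used for initialization. Balanov, Bendory, and Huleihel proved that every estimate is positively correlated with its template. Their general lower bounds on this correlation concern hard assignment, and hold only on average or under cyclic symmetry.

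We bound the bias of each individual template from both sides, for arbitrary distinct templates of equal norm, for both algorithms, and at every signal-to-noise ratio. Every template is at least as biased as it would be if it competed with its nearest neighbor alone. Under hard assignment, its bias is comparable to the average bias, with optimal constants that depend only on the distance to that neighbor. The squared norm of its estimate then equals the statistical dimension of a tangent cone, up to universal constants.

For $L\to\infty$ unit templates with pairwise correlations at most $\rho$, we determine the smallest possible individual bias to first order. For hard assignment it is $\frac{1-\rho}{\sqrt\rho+\sqrt{1-\rho}}\sqrt{2\log L}$. For soft assignment and $\rho>0$, it has two phase transitions and is not monotone in the signal-to-noise ratio.
\end{abstract}

\section{Introduction}

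An estimation procedure shows confirmation bias when its output reproduces the hypotheses supplied to it, whether or not the data support them. Clustering algorithms are prone to this effect, because the initial centers decide which observations are averaged together.

\paragraph{Motivating example: class averages from noise.}
In cryo-electron microscopy, noisy images are matched against a bank of templates, and the images assigned to each template are averaged. The averages can display the templates even if the images contain no particles \cite{Hen}. A researcher inspects these averages one at a time. Hence, it matters how much bias a \emph{particular} class carries, and a bound on the mean over all classes does not settle this.

\paragraph{Confirmation bias in Gaussian mixture models.}
Balanov, Bendory, and Huleihel \cite{BBH} modeled this experiment by fitting a Gaussian mixture model (GMM) to white noise. They used one iteration of $K$-means (hard assignment) or of expectation-maximization (EM, soft assignment). Their main result \cite[Theorem 3.1]{BBH} has four parts. For both algorithms, the limiting estimators are non-zero and are positively correlated with their templates. For hard assignment, the \emph{average} correlation is at least $\sqrt{(1-\rho_{\min})/\pi}$, where $\rho_{\min}$ is the smallest correlation between two templates, and each estimator correlates best with its own template. For more than two templates, their quantitative hard-assignment results on a single template require cyclic symmetry \cite[Proposition 3.3 and Theorem 3.11]{BBH}. For soft assignment, they obtain a limit for asymptotically uncorrelated templates of fixed norm \cite[Theorem 3.12]{BBH}.

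\paragraph{Related work.}
The closest later work is by Balanov and Bendory \cite{BB}. They prove that the hard-assignment estimators align with their templates in two cases: random templates in fixed dimension, and cyclically symmetric templates with logarithmically decaying correlations. Templates that form a group orbit are treated in \cite{EfN,MRA,YL}, and bias due to the selection of observations in \cite{BZB}. The convergence of gradient EM on a single Gaussian is studied in \cite{XFD}. These works leave open the following question:
\begin{quote}
\emph{How large is the confirmation bias of one given template, when the templates have no symmetry?}
\end{quote}

\paragraph{Main results.}
Theorem~\ref{thm:main} gives a counterpart of each part of \cite[Theorem 3.1]{BBH}. Non-vanishing and positivity are replaced by optimal lower bounds, the bound on the average becomes a two-sided bound for every template, and a form of consistency is extended to soft assignment. Proposition~\ref{prop:sharp} shows where these statements cannot be strengthened. Theorem~\ref{thm:large} finds the exact asymptotics of the least possible bias and cosine similarity for separated templates. It implies that nearly orthogonal templates are all reproduced by both algorithms, with no symmetry and no condition on the rate of decorrelation (Corollary~\ref{cor:inc}). Proposition~\ref{prop:finite} addresses the finite-sample question raised in \cite[Section 5]{BBH}. Like the theorem they improve, our results concern a single iteration.

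The proofs rest on the theorems of Efron \cite{Efr}, Ehrhard \cite{Ehr}, and Caffarelli \cite{Caf}. Controlling the lower tail of a convex function by its variance is an idea of Paouris and Valettas \cite{PV}, and our variance estimates follow the hypercontractive method described in \cite{Cha}.

\section{Problem formulation}

\subsection{Assignment algorithms}

Let $x_0,\ldots,x_{L-1}\in\mathbb{R}^d$ be distinct unit vectors, with $L\ge2$. The observations $n_0,\ldots,n_{M-1}$ are independent copies of $n\sim\mathcal N(0,I_d)$. The researcher postulates a GMM with equal weights and identity covariances, and initializes its means at $\beta x_\ell$. As in \cite{BBH}, we call $\beta>0$ the signal-to-noise ratio (SNR) parameter. Put $X_k\triangleq\ip{n}{x_k}$.

\paragraph{The soft-assignment process.} One EM iteration returns
\begin{equation}\label{eq:est}
\hat x_\ell\triangleq\frac{\sum_ip_\ell(n_i)\,n_i}{\sum_ip_\ell(n_i)},\qquad
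p_\ell(n)\triangleq\frac{e^{\beta X_\ell}}{\sum_ke^{\beta X_k}}.
\end{equation}

\paragraph{The hard-assignment process.} One $K$-means iteration is given by \eqref{eq:est} with $p_\ell$ equal to the indicator of the cone $\mathcal V_\ell\triangleq\{n:X_\ell=\max_kX_k\}$. We denote this case by $\beta=\infty$.

\medskip
In both cases $\hat x_\ell\to\mu_\ell$ almost surely as $M\to\infty$, where
\[
\alpha_\ell\triangleq\E p_\ell(n),\qquad \mu_\ell\triangleq\E[n\,p_\ell(n)]/\alpha_\ell .
\]
The \emph{bias} of the $\ell$th template is $b_\ell\triangleq\ip{\mu_\ell}{x_\ell}$, and its \emph{cosine similarity} is $b_\ell/\norm{\mu_\ell}$.

\subsection{Geometric parameters}

The separation of $x_\ell$ from the other templates is measured by
\[
\rho_\ell\triangleq\max_{k\ne\ell}\ip{x_\ell}{x_k},\qquad
\tau_\ell\triangleq\frac12\min_{k\neq\ell}\norm{x_\ell-x_k}=\sqrt{\frac{1-\rho_\ell}{2}}.
\]
The size of the whole template set is measured by
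\[
w_\beta\triangleq\E F_\beta,\qquad F_\beta\triangleq\frac1\beta\log\sum_ke^{\beta X_k},\qquad F_\infty\triangleq\max_kX_k .
\]
We have $\max\{w_\infty,\beta^{-1}\log L\}\le w_\beta\le w_\infty+\beta^{-1}\log L$. Under hard assignment, $w_\infty=\sum_\ell\alpha_\ell b_\ell$ is the average bias that is bounded in \cite{BBH}. Finally, let $\Pi_\ell$ be the Euclidean projection onto the convex cone generated by $\{x_k-x_\ell\}_{k\neq\ell}$. The \emph{statistical dimension} \cite{ALMT} of this tangent cone is $\delta_\ell\triangleq\E\norm{\Pi_\ell n}^2$.

\section{Main results}

We first state bounds that hold for every $L$ and $d$, and discuss their optimality. We then let $L$ grow, and end with finite samples. All proofs are in the appendices. Throughout, $g$ denotes a standard normal variable.

\subsection{Fundamental properties}

\begin{thm}\label{thm:main}
Fix $L\ge2$ and $\beta\in(0,\infty]$. The following hold for every $\ell$.
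\begin{enumerate}
\item (Size of the estimators.) We have $b_\ell\le\norm{\mu_\ell}\le b_\ell/\tau_\ell$. If $\beta=\infty$, then
\begin{equation}\label{eq:size}
\max\{2/\pi,\ \delta_\ell/2\}\le\norm{\mu_\ell}^2\le4\delta_\ell .
\end{equation}
\item (Positive correlation.) We have
\begin{equation}\label{eq:two}
b_\ell\ge\tau_\ell\,\E[g\tanh(\beta\tau_\ell g)],
\end{equation}
with equality for $L=2$. For $\beta=\infty$, this reads $b_\ell\ge\sqrt{(1-\rho_\ell)/\pi}$.
\item (Two-sided bound.) Let $c_\beta\triangleq\max\{\frac15,1-\sqrt{2/(\beta w_\beta)}\}$, so that $c_\infty=1$. Then,
\begin{equation}\label{eq:both}
c_\beta\min\Big\{(1-\rho_\ell)\beta,\ \frac{\tau_\ell}{1+\tau_\ell}w_\beta\Big\}
\le b_\ell\le
\min\Big\{2\beta,\ \frac{w_\beta}{1-\rho_\ell}+\sqrt{\frac2\pi}\Big\}.
\end{equation}
\item (Consistency.) Every permutation $\sigma$ other than the identity satisfies
\[
\sum_k\ip{\mu_k}{x_k}>\sum_k\ip{\mu_k}{x_{\sigma(k)}} .
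\]
\end{enumerate}
\end{thm}

By \eqref{eq:both}, the bias of $x_\ell$ is of order $\min\{\beta,w_\beta\}$, with constants that depend on $\rho_\ell$ alone. The other templates may be arbitrarily close to each other. The estimate \eqref{eq:size} needs no separation at all. Since $w_\infty=\E\max_k\ip{n}{x_k-x_\ell}\le2\sqrt{\delta_\ell}$, it shows that every hard-assignment estimator has norm at least $w_\infty/\sqrt8$.

\subsection{Optimality}

The next result shows that the hard-assignment constants in \eqref{eq:both} are the best possible. It also rules out the literal extensions of the last two parts of \cite[Theorem 3.1]{BBH} to individual templates and to soft assignment, respectively.

\begin{proposition}[Optimality]\label{prop:sharp}\leavevmode
\begin{enumerate}
\item Let $\beta=\infty$, $\rho\in(-1,1)$, and $\tau=\sqrt{(1-\rho)/2}$. Over all template sets with $\rho_\ell=\rho$, the infimum of $b_\ell/w_\infty$ is $\tau/(1+\tau)$. There are also such sets with $w_\infty\to\infty$ and $b_\ell/w_\infty\to1/(1-\rho)$.
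\item Let $\beta=\infty$. The bias $b_\ell$ can be arbitrarily small while $\min_k\ip{x_\ell}{x_k}\le0$.
\item There are three templates and a finite $\beta$ such that $\ip{\mu_0}{x_0}<\ip{\mu_0}{x_1}$.
\end{enumerate}
\end{proposition}

\subsection{Growing number of templates and dimension}

Consider all sets of $L$ unit templates, in any dimension, with $\ip{x_j}{x_k}\le\rho$ for $j\neq k$. Let $\mathcal B(L,\rho,\beta)$ and $\mathcal C(L,\rho,\beta)$ be the infima of $\min_\ell b_\ell$ and of $\min_\ell b_\ell/\norm{\mu_\ell}$ over these sets. Define
\[
\kappa\triangleq\frac{\sqrt{1-\rho}}{\sqrt\rho+\sqrt{1-\rho}},\qquad
w^*\triangleq\min_{0<s\le\beta}\Big\{\frac{\log L}{s}+\frac{(1-\rho)s}{2}\Big\}.
\]

\begin{thm}[Exact worst-case bias]\label{thm:large}
Fix $\rho\in[0,1)$. As $L\to\infty$, uniformly in $\beta\in(0,\infty]$,
\begin{align}
\mathcal B(L,\rho,\beta)&=(1+o(1))\min\{(1-\rho)\beta,\ \kappa w^*\},\label{eq:B}\\
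\mathcal C(L,\rho,\beta)&=\sqrt{1-\rho}+o(1).\label{eq:C}
\end{align}
\end{thm}

To read \eqref{eq:B}, set $\beta=\theta\sqrt{2\log L/(1-\rho)}$. Then,
\[
\frac{\mathcal B(L,\rho,\beta)}{\sqrt{2(1-\rho)\log L}}\longrightarrow
\begin{cases}
\theta,&\theta\le\sqrt{\kappa/(2-\kappa)},\\
\kappa(\theta+\theta^{-1})/2,&\sqrt{\kappa/(2-\kappa)}\le\theta\le1,\\
\kappa,&1\le\theta\le\infty .
\end{cases}
\]
For $\rho>0$, the least bias rises with the SNR, then falls, and finally settles at its hard-assignment value. By the Sudakov--Fernique inequality, the least \emph{average} hard-assignment bias is asymptotic to $\sqrt{2(1-\rho)\log L}$. Thus, $\kappa$ is the exact price of passing from the average to an individual template. In the extremal configuration, a small group of close templates shields one template from a large distant group.

\begin{cor}[Nearly orthogonal templates]\label{cor:inc}
Suppose that $L\to\infty$ and $\max_{j\ne k}|\ip{x_j}{x_k}|\to0$. Then, uniformly in $\beta\in(0,\infty]$,
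\[
\max_\ell\Big\|\frac{\mu_\ell}{\min\{\beta,\sqrt{2\log L}\}}-x_\ell\Big\|\to0 .
\]
\end{cor}

For $\beta=\infty$, this gives the conclusions of \cite[Theorem 3.11]{BBH} and \cite[Proposition 3.5]{BB} without cyclic symmetry or logarithmic decay. It also locates the passage from soft to hard assignment at $\beta=\sqrt{2\log L}$.

\subsection{Finite number of observations}

\begin{proposition}[Finite samples]\label{prop:finite}
For all $\beta\in(0,\infty]$, $M\ge1$, $\epsilon>0$, and $\ell$,
\[
\pr\big[\hat x_\ell\text{ is undefined, or }\ip{\hat x_\ell}{x_\ell}\le b_\ell-\epsilon\big]
\le\big(1-\alpha_\ell(1-e^{-\epsilon^2/2})\big)^M .
\]
\end{proposition}

Hence, $\ip{\hat x_\ell}{x_\ell}>0$ with probability at least $1-\eta$ once $M\alpha_\ell(1-e^{-b_\ell^2/2})\ge\log(1/\eta)$, in any dimension. Under hard assignment, the class is empty with probability $(1-\alpha_\ell)^M$, and $\alpha_\ell\le\frac12$, so $2M\alpha_\ell\ge\log(1/\eta)$ is necessary. By \eqref{eq:two}, the two conditions agree up to a factor that depends only on $\rho_\ell$.

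\section{Perspective and future work}

\paragraph{Multiple iterations.} After one iteration the centers have different norms, and their cells are no longer cones. It would be useful to know for how many iterations the individual bounds persist.

\paragraph{Constants and dimension.} We do not claim that the constants $\frac12$ and $4$ in \eqref{eq:size}, or $c_\beta$ for finite $\beta$, are optimal. Our extremal configurations have dimension of order $L$, and the worst case may be different when $d$ is of order $\log L$.

\appendix
\section*{Appendix}

\section{Preliminaries}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The function $H(y)\triangleq\phi(y)/\Phi(-y)=\E[g\mid g\ge y]$ is increasing, and $y_+\le H(y)\le y_++\sqrt{2/\pi}$. We write $\sd(f)=\sqrt{\Var f(n)}$. We often use Pr\'ekopa's theorem \cite{Pre}: marginals of log-concave functions are log-concave.

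We fix $\ell$ and drop it from $x_\ell,X_\ell,p_\ell,\alpha_\ell,\mu_\ell,b_\ell,\tau_\ell,\delta_\ell,\Pi_\ell$. Let $\nu=\nu_\ell$ have density $p/\alpha$ with respect to the law of $n$, and put $r_k\triangleq1-\ip{x}{x_k}=\norm{x-x_k}^2/2$. By dominated convergence, $\alpha$, $\mu$, and $w_\beta$ are continuous at $\beta=\infty$. We therefore take $\beta$ finite unless stated otherwise.

\subsection{Basic identities}

For every $\beta\le\infty$, the function $p$ is log-concave. Hence,
\begin{equation}\label{eq:psi}
\psi(t)\triangleq\log\E p(n+tx)=\log\E[p\,e^{tX}]-t^2/2\quad\text{is concave, with }\psi'(0)=b .
\end{equation}
The function $V\triangleq-\log p=\beta(F_\beta-X)$ is positive and convex, and $\nabla V=\beta\sum_kp_k(x_k-x)$. As in \cite{BBH}, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\mu=-\E_\nu\nabla V=\sum_{k\ne\ell}\lambda_k(x-x_k),\qquad b=\sum_{k\neq\ell}\lambda_kr_k,\qquad\lambda_k\triangleq\beta\,\E_\nu p_k .
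\end{equation}
Put $a\triangleq\E_\nu[1-p]$. Since $r_k\ge\tau\norm{x-x_k}$ and $\sum_{k\ne\ell}\lambda_k=\beta a$,
\begin{equation}\label{eq:basic}
\tau\norm\mu\le\tau\,\E_\nu\norm{\nabla V}\le b,\qquad (1-\rho_\ell)\beta a\le b\le\beta\max_kr_k .
\end{equation}
Finally, let $Z_1,\ldots,Z_N$ be centered Gaussian variables of variance $v$. Monotonicity in $\beta$ and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\frac1\beta\E\log\sum_ke^{\beta Z_k}\le\frac{\log N}{s}+\frac{vs}2,\qquad0<s\le\beta .
\end{equation}

\subsection{Soft assignment as a mixture of convex constraints}

Draw $n$ from $\nu$, and let $T\triangleq V(n)+\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. The pair $(n,T)$ has density $e^{-t}\mathbf 1_{\{V\le t\}}/\alpha$ with respect to $\mathcal N(0,I_d)\otimes dt$. Thus, given $T=t$, the vector $n$ is a standard Gaussian vector conditioned on the convex set $K_t\triangleq\{V\le t\}$.

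\begin{lem}\label{lem:V}
We have $\E_\nu V\le2a/(1-a)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
We use a classical comparison with the exponential law \cite{BP}. The density $e^{-t}\pr(K_t)/\alpha$ of $T$ is log-concave, and so is its survival function $\bar G$. Let $m=\E T=1+\E_\nu V$. The function $\log\bar G(t)+t/m$ is concave and vanishes at $0$. Hence, $\bar G(t)-e^{-t/m}$ is first non-negative and then non-positive. Its integral is zero, so its integral against $e^{-t}$ is non-negative. Therefore,
\[
\frac{1-a}2=\E e^{-T}=1-\int_0^\infty e^{-t}\bar G(t)\,dt\le\frac1{1+m},
\]
which rearranges to the claim.
\end{proof}

\subsection{Properties of Gaussian random vectors}

Let $P_sf(n)\triangleq\E[f(sn+\sqrt{1-s^2}\,n')\mid n]$, where $n'$ is an independent copy of $n$. We use two standard facts (see \cite{Cha}). The first is the covariance identity for Lipschitz functions,
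\begin{equation}\label{eq:cov}
\mathrm{Cov}(f_1,f_2)=\int_0^1\E\ip{\nabla f_1}{P_s\nabla f_2}\,ds .
\end{equation}
It implies the Poincar\'e inequality $\Var f\le\E\norm{\nabla f}^2$, and so $\Var F_\beta\le1$. The second is hypercontractivity, $\norm{P_{\sqrt s}f}_{L^2}\le\norm f_{L^{1+s}}$.

\begin{lem}\label{lem:var}
Suppose that $\nabla f=\sum_k\omega_kv_k$, where $\omega(n)$ is a probability vector with $\max_k\E\omega_k\le\epsilon<1$. Suppose that, for some $A,B\ge0$, the fixed vectors $v_k$ satisfy $\norm{\sum_k\theta_kv_k}^2\le A+B\sum_k\theta_k^2$ for all probability vectors $\theta$. Then, $\Var f\le A+2B/\log(1/\epsilon)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The vector $P_{\sqrt s}\,\omega$ is again a probability vector, so \eqref{eq:cov} gives
\[
\Var f=\int_0^1\E\norm{P_{\sqrt s}\nabla f}^2ds\le A+B\int_0^1\sum_k(\E\omega_k)^{2/(1+s)}ds\le A+B\int_0^1\epsilon^{(1-s)/2}ds .
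\]
The last integral is at most $2/\log(1/\epsilon)$.
\end{proof}

The next lemma is a form of the argument in \cite{PV}.

\begin{lem}\label{lem:ehr}
Let $f$ be convex and Lipschitz, and let $\chi_f(z)\triangleq\inf\{s:\pr(f\le s)\ge\Phi(z)\}$. The right derivative of $\chi_f$ satisfies $\chi_f'(-\xi)\le\sd(f)/\Phi(\xi)$ for all $\xi\in\mathbb R$. Moreover, every event $K$ of probability $\Phi(-\xi)$ satisfies
\[
\E[f\mid K]\ge\E f-\sd(f)\,(H(\xi)+2).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:ehr}]
Ehrhard's inequality \cite{Ehr} states that $\Phi^{-1}(\pr(n\in D))$ is concave under Minkowski combinations of convex sets $D$. Applied to sublevel sets of $f$, it shows that the non-decreasing function $\chi=\chi_f$ is convex. Since $\chi(g)$ has the law of $f(n)$,
\[
\chi'(-\xi)\Phi(\xi)\le\E\chi'(g)=\E[g\chi(g)]\le\sd(f).
\]
Next, rearrangement and Jensen's inequality give $\E[f\mid K]\ge\E[\chi(g)\mid g\le-\xi]\ge\chi(-H(\xi))$. The median $\chi(0)$ is at least $\E f-\sd(f)$. For $h>0$, the derivative bound gives $\chi(0)-\chi(-h)\le\sd(f)\int_0^hdu/\Phi(u)\le\sd(f)(h+1)$.
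\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Positive correlation}

Let $U(n)\triangleq\log\sum_{k\neq\ell}e^{\beta(X_k-X)}$, and let $Z$ be an independent standard logistic variable. Then, $p(n)=\pr(Z\ge U(n)\mid n)$. Let $x_j$ be a nearest neighbor of $x$, and put
\[
e=\frac{x-x_j}{2\tau},\qquad s=2\beta\tau,\qquad Y=s\ip ne,\qquad S=Y+Z .
\]
For $\epsilon\ge0$, let $D_\epsilon\triangleq\{(n,Z):Z\ge U(n+\epsilon x/(s\tau))\}$. These closed sets increase with $\epsilon$. Since $U\ge-Y$, we have $D_0\subset\{S\ge0\}$.

Let $\epsilon_1,\epsilon_2\ge0$ with $\epsilon_1+\epsilon_2\le\epsilon$. We claim that
\begin{equation}\label{eq:move}
(n+\epsilon_1e/s,\ Z+\epsilon_2)\in D_0\quad\Longrightarrow\quad(n,Z)\in D_\epsilon .
\end{equation}
Put $d_k=\norm{x-x_k}/(2\tau)\ge1$. The shift by $\epsilon x/(s\tau)$ lowers the $k$th exponent in $U$ by $\epsilon d_k^2$, while the shift by $\epsilon_1e/s$ lowers it by at most $\epsilon_1d_k$. As $\epsilon d_k^2\ge\epsilon_1d_k+\epsilon_2$, we get $U(n+\epsilon x/(s\tau))\le U(n+\epsilon_1e/s)-\epsilon_2$, which proves \eqref{eq:move}.

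Efron's theorem \cite{Efr} states that independent variables with log-concave densities are, conditionally on their sum, stochastically increasing in that sum. Let $Q(S,\cdot)$ be the conditional quantile function of $Y$ given $S$. We may write $Y=Q(S,\omega)$, with $\omega$ uniform on $(0,1)$ and independent of $S$. Then $Z=S-Q(S,\omega)$ is the conditional $(1-\omega)$-quantile of $Z$. For fixed $\omega$, both $Y$ and $Z$ are thus non-decreasing functions of $S$. They are continuous because their sum is $S$.

Condition on $\omega$ and on the component of $n$ orthogonal to $e$. If some value of $S$ gives a point of $D_0$, let $S_0\ge0$ be the least one. By \eqref{eq:move}, every $S\in[S_0-\epsilon,S_0)$ gives a point of $D_\epsilon\setminus D_0$. The survival function $\bar G$ of $S$ is log-concave and $\bar G(0)=\frac12$, so this interval has probability
\[
\bar G(S_0-\epsilon)-\bar G(S_0)\ge(2\bar G(-\epsilon)-1)\,\bar G(S_0).
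\]
The conditional probability of $D_0$ is at most $\bar G(S_0)$. Averaging gives $\pr(D_\epsilon)\ge2\bar G(-\epsilon)\pr(D_0)$. Since $\log\pr(D_\epsilon)=\psi(\epsilon/(s\tau))$, differentiation at $\epsilon=0$ yields
\[
b\ge-2s\tau\,\bar G'(0)=\beta\tau^2\,\E\cosh^{-2}(\beta\tau g)=\tau\,\E[g\tanh(\beta\tau g)].
\]
For $L=2$, we have $D_\epsilon=\{S\ge-\epsilon\}$, and equality holds.

\subsection{Two-sided bound}

Apply \eqref{eq:cov} to $p/\alpha$ and $F_\beta$. Since $\norm{\nabla F_\beta}\le1$, we obtain $w_\beta-\E_\nu F_\beta\le\E_\nu\norm{\nabla V}\le b/\tau$. As $F_\beta=X+V/\beta$, Lemma~\ref{lem:V} gives
\begin{equation}\label{eq:key}
w_\beta\le\frac{1+\tau}{\tau}\,b+\frac{2a}{\beta(1-a)} .
\end{equation}
The number $c=c_\beta$ satisfies $2c\le(1-c)^2\beta w_\beta$. For $c=\frac15$, this follows from $\beta w_\beta\ge\log2$. If $a\ge c$, then $b\ge c(1-\rho_\ell)\beta$ by \eqref{eq:basic}. Otherwise, the last term of \eqref{eq:key} is at most $(1-c)w_\beta$, so $b\ge c\tau w_\beta/(1+\tau)$. This proves the lower bound.

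The bound $b\le2\beta$ follows from \eqref{eq:basic}. For the remaining bound, let $\Gamma_k$ be independent standard Gumbel variables, shifted to have mean zero. Given $n$, the index $\ell$ maximizes $X_k+\Gamma_k/\beta$ with probability $p(n)$, and
\begin{equation}\label{eq:gumbel}
\E\big[\max_k(X_k+\Gamma_k/\beta)\mid n\big]=F_\beta .
\end{equation}
Write $n=Xx+z$. The event that $\ell$ is the maximizer is $\{X\ge Y\}$, where now
\[
Y\triangleq\max_{k\neq\ell}\frac{\ip z{x_k}+(\Gamma_k-\Gamma_\ell)/\beta}{r_k}
\]
is independent of $X$. Since $H(y)$ increases and $\Phi(-y)$ decreases,
\[
b=\frac{\E[H(Y)\Phi(-Y)]}{\E\Phi(-Y)}\le\E H(Y)\le\E Y_++\sqrt{2/\pi}\le\E(Y-X)_++\sqrt{2/\pi},
\]
where the last step is Jensen's inequality in $X$. Finally,
\[
(1-\rho_\ell)(Y-X)_+\le\max_k(X_k+\Gamma_k/\beta)-X-\Gamma_\ell/\beta,
\]
and the right-hand side has mean $w_\beta$.

\subsection{Size of the estimators}

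The inequalities $b\le\norm\mu\le b/\tau$ follow from $\norm x=1$ and \eqref{eq:basic}. Let $\beta=\infty$ and $C=\mathcal V_\ell$. The polar cone $C^\circ$ is generated by the vectors $x_k-x$. By Moreau's decomposition, $y-\Pi y$ is the projection of $y$ onto $C$, and it is orthogonal to $\Pi y$.

\paragraph{The universal bound.} We have $\mu\in C$ by convexity, $\mu\ne0$ by \eqref{eq:two}, and $-\mu\in C^\circ$ by letting $\beta\to\infty$ in \eqref{eq:stein}. Put $u=\mu/\norm\mu$. Then, $C+\mathbb R_+u\subset C\subset\{\ip\cdot u\ge0\}$. Hence, a line parallel to $u$ either misses $C$ or meets it in a half-line $\{\ip\cdot u\ge y\}$ with $y\ge0$. Conditioning on the line gives $\norm\mu\ge H(0)=\sqrt{2/\pi}$.

\paragraph{The lower bound.} Caffarelli's theorem \cite{Caf} states that a measure with a log-concave density with respect to the standard Gaussian is its image under a $1$-Lipschitz gradient of a convex function. Let $\Theta$ be this map for $\nu$, so that $0\preceq\nabla\Theta\preceq I$ almost everywhere. Since $C$ is a cone, $\E\norm{\Theta(n)}^2=d$. The Poincar\'e inequality and integration by parts give
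\[
d-\norm\mu^2\le\E\tr[(\nabla\Theta)^2]\le\E\tr\nabla\Theta=\E\ip n{\Theta(n)} .
\]
As $\Theta(n)\in C$, we conclude that $\delta=\E\,\mathrm{dist}(n,C)^2\le\E\norm{n-\Theta(n)}^2\le2\norm\mu^2$.

\paragraph{The upper bound.} Let $\zeta\sim\mathcal N(0,I_d)$, put $v=\Pi(y-\mu+\zeta)$, and define the smooth Lipschitz field $W(y)\triangleq-\mu-\E_\zeta v$. The point $y+W(y)$ is an average of projections onto $C$, so it belongs to $C$. Thus, $W$ has a non-positive outward normal component on $\partial C$. For $y\sim\nu$ independent of $\zeta$, the divergence theorem gives $\E[\mathrm{div}\,W(y)-\ip y{W(y)}]\le0$. Here, $\mathrm{div}\,W=-\E_\zeta\ip\zeta v$ by integration by parts, and $\ip{y-\mu+\zeta}v=\norm v^2$. Substituting these identities, we get
\[
\norm\mu^2+\E\norm v^2+\E\ip\mu v\le2\,\E\ip\zeta v\le2\,\E\ip{\Pi\zeta}v,
\]
where the last step uses $v\in C^\circ$. Let $q=(\E\norm v^2)^{1/2}>0$. The left-hand side is at least $\norm\mu^2+q^2-q\norm\mu\ge q\norm\mu$, and the right-hand side is at most $2q\sqrt\delta$. Hence, $\norm\mu^2\le4\delta$.

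\subsection{Consistency}

For finite $\beta$ and $j\ne k$, the Kullback--Leibler divergence satisfies
\[
0<D_{\mathrm{KL}}(\nu_k\,\|\,\nu_j)=\beta\ip{\mu_k}{x_k-x_j}+\log\alpha_j-\log\alpha_k .
\]
Take $j=\sigma(k)$ and sum over $k$. The logarithms cancel, which proves the claim. For $\beta=\infty$, each term $\ip{\mu_k}{x_k-x_j}$ with $j\ne k$ is positive, because $X_k>X_j$ almost surely under $\nu_k$. \qed

\section{Proof of Theorem~\ref{thm:large}}

For the lower bounds, we consider an arbitrary sequence of admissible template sets, indices $\ell$, and finite parameters $\beta$, with $L\to\infty$. We may pass to subsequences freely.

For $j\neq k$, we have $\ip{x-x_j}{x-x_k}\le r_j+r_k-(1-\rho)$, while $\norm{x-x_k}^2=2r_k$. Hence, for $t_k\ge0$ with sum $\Lambda$,
\begin{align}
\Big\|\sum_{k\neq\ell}t_k(x-x_k)\Big\|^2&\le2\Lambda\sum_kt_kr_k-(1-\rho)\Big(\Lambda^2-\sum_kt_k^2\Big)\notag\\
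&\le\frac{(\sum_kt_kr_k)^2}{1-\rho}+(1-\rho)\sum_kt_k^2 .\label{eq:quad}
\end{align}

\subsection{Lower bound on the bias}

\paragraph{Comparison with independent scores.}
The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT} states that, of two Gaussian vectors with equal means, the one with larger increment variances has the larger expected maximum. Apply it in \eqref{eq:gumbel}, conditionally on the $\Gamma_k$. For independent standard normal $g_k$, it gives
\[
w_\beta\ge\sqrt{1-\rho}\,f_L(\beta\sqrt{1-\rho}),\qquad f_L(s)\triangleq\frac1s\E\log\sum_{k=1}^Le^{sg_k}.
\]
By the free energy formula for the random energy model \cite[Chapter 9]{Bov}, for fixed $\theta>0$,
\[
f_L(\theta\sqrt{2\log L})/\sqrt{2\log L}\to\min_{0<t\le\theta}(t+1/t)/2 .
\]
The function $f_L$ is non-increasing, and $f_L(s)\ge\max\{s^{-1}\log L,\E\max_kg_k\}$. This covers sequences $\theta$ with any limit in $[0,\infty]$. Thus, $w_\beta\ge(1-o(1))w^*$, and in particular $w_\beta\to\infty$.

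We may assume that $a$ converges. If $a\to1$, then $b\ge(1-o(1))(1-\rho)\beta$ by \eqref{eq:basic}, as required. Suppose that $\lim a<1$. It suffices to prove
\begin{equation}\label{eq:goal}
b\ge(\kappa-o(1))w_\beta .
\end{equation}
In this case, $\E T=O(1)$ by Lemma~\ref{lem:V}. Moreover, $\beta\to\infty$, by \eqref{eq:key} together with $b\le2\beta$ and $1/\beta\le w_\beta/\log L$.

\paragraph{Two variance estimates.}
Fix $t_0>1$. The estimates below are uniform in $t\in[1/t_0,t_0]$. The function $s\mapsto V(n+sx)$ decreases from $\infty$ to $0$, with derivative in $[-2\beta,0)$. Let $R(n)$ be the solution of $V(n+Rx)=t$. Then $R$ is smooth, $K_t=\{R\le0\}$, and $R(n+sx)=R(n)-s$. It is convex, because its epigraph is $\{(n,s):V(n+sx)\le t\}$. Implicit differentiation gives
\[
\nabla R=\sum_{k\neq\ell}\omega_k\frac{x_k-x}{r_k},\qquad
\omega_k=\frac{r_k\,p_k(n+Rx)}{\sum_jr_j\,p_j(n+Rx)}\le\frac{2e^{\beta(X_k-X-Rr_k)}}{(1-\rho)(e^t-1)} .
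\]
In particular, $R$ is Lipschitz.

For each $k$, Chebyshev's inequality shows that $|F_\beta-w_\beta|$, $|X|$, and $|X_k|$ are all at most $\sqrt{w_\beta}$ with probability at least $1-3/w_\beta$. On this event, for large $L$, we have $R\ge(V-t)/(2\beta)\ge w_\beta/3$. Therefore, both $\omega_k$ and $p_k=e^{\beta(X_k-F_\beta)}$ are $o(1)$ there. It follows that
\[
\pr(K_t)=o(1),\qquad\max_k\E\omega_k=o(1),\qquad\max_k\E p_k=o(1).
\]
We now apply Lemma~\ref{lem:var} twice. For $F_\beta$, we use $\nabla F_\beta=\sum_kp_kx_k$ and $\norm{\sum_k\theta_kx_k}^2\le\rho+\sum_k\theta_k^2$. For $R$, we use \eqref{eq:quad} with $t_k=\theta_k/r_k$, whose right-hand side is at most $(1+\sum_k\theta_k^2)/(1-\rho)$. We obtain
\begin{equation}\label{eq:vars}
\Var F_\beta\le\rho+o(1),\qquad\Var R\le\frac1{1-\rho}+o(1).
\end{equation}

\paragraph{The bias on a sublevel set.}
Put $b(t)\triangleq\E[X\mid K_t]$ and write $\pr(K_t)=\Phi(-\xi)$. Since $R+X$ is independent of $X$, the variable $R$ has a smooth positive density. From $\pr(R\le s)=\pr(n+sx\in K_t)$, its value at $0$ is $\E[X\mathbf 1_{K_t}]$. In particular, $b(t)>0$ for every $t>0$. The same density value equals $\phi(\xi)/\chi_R'(-\xi)$, so Lemma~\ref{lem:ehr} gives
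\[
b(t)=\frac{H(\xi)}{\chi_R'(-\xi)}\ge\frac{H(\xi)\Phi(\xi)}{\sd(R)} .
\]
On $K_t$, we have $F_\beta\le X+t/\beta$. The second part of Lemma~\ref{lem:ehr} now yields
\[
w_\beta\le b(t)+\frac t\beta+\sd(F_\beta)(H(\xi)+2)\le b(t)\Big(1+\frac{\sd(F_\beta)\sd(R)}{\Phi(\xi)}\Big)+O(1).
\]
By \eqref{eq:vars} and $\Phi(\xi)\to1$, the factor multiplying $b(t)$ is at most $1/\kappa+o(1)$. Finally, $b=\E\,b(T)$, and $\pr(T\notin[1/t_0,t_0])\le(1+\E T)/t_0$. Letting $L\to\infty$ and then $t_0\to\infty$ proves \eqref{eq:goal}.

\subsection{Upper bound on the bias}

The equicorrelated templates $x_k=\sqrt\rho\,u+\sqrt{1-\rho}\,e_k$, with $u$ and the $e_k$ orthonormal, have $b\le(1-\rho)\beta$ by \eqref{eq:basic}. If $\rho=0$, they also have $b\le w^*+1$ by \eqref{eq:both} and \eqref{eq:jensen}, which settles that case. For $\rho>0$, we need a second construction.

Fix $c,\eta\in(0,1)$ and $h\in(0,2c)$. For orthonormal vectors $e,u,e_{jk}$, put
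\[
x=ce+\sqrt{1-c^2}\,u,\qquad y_1=x-he,\qquad y_2=-\eta e .
\]
The templates are $x$ and two clusters $\{y_j+\sqrt{1-\norm{y_j}^2}\,e_{jk}\}_{k=1}^{N_j}$, $j=1,2$. Let
\[
S_j\triangleq\frac1\beta\log\sum_{k=1}^{N_j}\exp\Big(\beta\sqrt{1-\norm{y_j}^2}\,\ip n{e_{jk}}\Big),
\]
interpreted as a maximum if $\beta=\infty$.

\begin{lem}[Shielding]\label{lem:shield}
Fix $\epsilon>0$. Let $N_1$, $N_2$, and $\beta\le\infty$ depend on a parameter $A\to\infty$, so that
\[
\E S_1\le hA,\qquad\E S_2\le(c+\eta-\epsilon)A,\qquad\log\alpha\le-(1-o(1))A^2/2 .
\]
Then, the bias of $x$ satisfies $b\le(c+o(1))A$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:shield}]
Let $t=\epsilon'A$, where $0<\epsilon'\le\epsilon$ is fixed. Consider the independent events
\[
\ip ne\ge A+ct+\frac2{\min\{h,c\}},\qquad\ip nu\ge0,\qquad S_j<\E S_j+2\quad(j=1,2).
\]
Each of the last two has probability at least $\frac34$, since $\Var S_j\le1$. On their common intersection,
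\[
\ip{n-tx}{x-y_1}\ge hA+2>S_1,\qquad\ip{n-tx}{x-y_2}\ge(c+\eta)A+2-t>S_2 .
\]
The shift by $-tx$ does not change $S_j$, so $p(n-tx)\ge\frac13$ there. Hence, $\psi(-t)\ge-(1+o(1))(A+ct)^2/2$. By \eqref{eq:psi},
\[
b\le\frac{\psi(0)-\psi(-t)}t\le cA+\frac{c^2t}2+o(A).
\]
Since $\epsilon'$ is arbitrary, the claim follows.
\end{proof}

Take $c=h=\sqrt{1-\rho}$ and $\eta=\sqrt\rho$. Then $x$ and the first cluster form an equicorrelated family with correlation $\rho$, and so does the second cluster. Correlations between the two families are non-positive, so the set is admissible. Fix $0<\epsilon<c+\eta-1$, and let $A=w^*/(c+\eta-\epsilon)$. We show that
\begin{equation}\label{eq:up}
\mathcal B(L,\rho,\beta)\le(1+o(1))\min\{c^2\beta,\ cA\}.
\end{equation}
If $c\beta\le A$, the equicorrelated templates suffice. Suppose that $A<c\beta$. Then $A\le\sqrt{2\log L}$: this is clear if $c\beta\le\sqrt{2\log L}$, and otherwise $A\le w^*=c\sqrt{2\log L}$. We may thus choose $N_1=\lfloor e^{A^2/2}/2\rfloor$ and $N_2=L-1-N_1$. Inequality \eqref{eq:jensen} gives $\E S_2\le w^*$ and, with $s=A/c$, also $\E S_1\le cA$. Deleting the second cluster increases $\alpha$, so $\alpha\le1/(N_1+1)$ by symmetry. Lemma~\ref{lem:shield} now proves \eqref{eq:up}. Since $\kappa=c/(c+\eta)$, letting $\epsilon\to0$ completes the proof of \eqref{eq:B}.

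\subsection{Cosine similarity}

For equicorrelated templates, \eqref{eq:stein} shows that $\mu\perp u$, so $b\le\sqrt{1-\rho}\,\norm\mu$. For the lower bound, we first show that
\begin{equation}\label{eq:slack}
\lambda_k\ip\mu{x-x_k}\le1,\qquad k\neq\ell .
\end{equation}
The function
\[
J(s)\triangleq\E_\nu\frac1{1-p_k+p_ke^s}=\frac1\alpha\,\E\frac{e^{\beta X}}{e^{s+\beta X_k}+\sum_{j\ne k}e^{\beta X_j}}
\]
is log-concave, with $J(0)=1$ and $J'(0)=-\lambda_k/\beta$. Thus $J(s)\le e^{-s\lambda_k/\beta}$, and \eqref{eq:slack} follows from
\[
\frac\beta{\lambda_k}\ge\int_0^\infty J(s)\,ds=\E_\nu\frac{-\log p_k}{1-p_k}\ge\beta\,\E_\nu[X-X_k].
\]

Suppose that $\beta\to\infty$, so that $b\to\infty$ by \eqref{eq:B}. Let $\mu'$ be the part of the sum \eqref{eq:stein} with $\lambda_k\le1$. The number of remaining terms is at most $\Lambda=\sum_k\lambda_k\le b/(1-\rho)$. By \eqref{eq:slack}, $\norm\mu^2\le\Lambda+\ip\mu{\mu'}$. Together with \eqref{eq:quad}, this gives
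\[
\norm\mu^2\le2\Lambda+\norm{\mu'}^2\le\frac{b^2+3b}{1-\rho}=(1+o(1))\frac{b^2}{1-\rho}.
\]

Suppose instead that $\beta$ is bounded. Jensen's inequality gives $\alpha\ge e^{-\beta w_\beta}\ge e^{-\beta^2/2}/L$. With $\bar X=L^{-1}\sum_jX_j$, we have $p\,p_k\le L^{-2}e^{\beta(X+X_k-2\bar X)}$, whose mean is at most $L^{-2}e^{8\beta^2}$. Hence, $\max_k\lambda_k\le\beta e^{9\beta^2}/L$, which is $o(b)$ by \eqref{eq:B}. Now \eqref{eq:quad} gives $\norm\mu^2\le b^2/(1-\rho)+b\max_k\lambda_k$. This proves \eqref{eq:C}. \qed

\section{Proof of Corollary~\ref{cor:inc}}

Let $m=\min\{\beta,\sqrt{2\log L}\}$. Apply Theorem~\ref{thm:large} with an arbitrarily small fixed $\rho>0$, and note that $w^*\ge\sqrt{2(1-\rho)\log L}$. Uniformly in $\ell$ and $\beta$, we get $b\ge(1-o(1))m$ and $b/\norm\mu\to1$. Conversely, $b\le(1+o(1))\beta$ by \eqref{eq:basic}. If $\beta\ge\sqrt{2\log L}$, then \eqref{eq:both} and \eqref{eq:jensen} give $b\le(1+o(1))\sqrt{2\log L}$. Thus, $b/m\to1$ and $\norm\mu/m\to1$, which imply the claim. \qed

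\section{Proof of Proposition~\ref{prop:sharp}}

Let $\mathsf M_N$ be the maximum of $N$ independent standard normal variables. Then, $\E\mathsf M_N\sim\sqrt{2\log N}$. From $\pr(\mathsf M_N\le y)=\Phi(y)^N$, we get, for fixed $\theta\in(0,1)$,
\begin{equation}\label{eq:tail}
\pr(\mathsf M_N\le\theta\,\E\mathsf M_N)\le\exp(-N^{1-\theta^2-o(1)}).
\end{equation}

\paragraph{The lower constant.} In Lemma~\ref{lem:shield}, take $\beta=\infty$, $c\in(\tau,1)$, and $h=2\tau^2/c$. The correlations of $x$ with the two clusters are $1-2\tau^2=\rho$ and $-\eta c$. Since $-\tau<1-2\tau^2$, we have $\rho_\ell=\rho$ when $\eta$ is close to $1$. Let $N_1\to\infty$ and $A=\E S_1/h$. For a small $\epsilon>0$, choose $N_2$ maximal subject to $\E S_2\le(c+\eta-\epsilon)A$. Then, $w_\infty\ge\E S_2\sim(c+\eta-\epsilon)A$. For every $\theta\in(0,1)$,
\[
\alpha\le\pr(h\ip ne\ge S_1)\le\Phi(-\theta A)+\pr(S_1\le\theta\,\E S_1).
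\]
By \eqref{eq:tail}, the last hypothesis of the lemma holds. Hence, $\limsup b/w_\infty\le c/(c+\eta-\epsilon)$. This tends to $\tau/(1+\tau)$ as $c\to\tau$, $\eta\to1$, and $\epsilon\to0$. The reverse inequality is \eqref{eq:both}.

\paragraph{The upper constant.} Take $x$ and the $N$ templates $\rho x+\sqrt{1-\rho^2}\,e_k$, with $x$ and the $e_k$ orthonormal. The cell of $x$ is $\{X\ge Y\}$, where $(1-\rho)Y=\sqrt{1-\rho^2}\,\mathsf M_N$. Also, $w_\infty=(1-\rho)\E Y+O(1)$ and $\alpha\ge N^{-O(1)}$. By \eqref{eq:tail}, $\nu(Y\le\theta\,\E Y)\to0$ for every $\theta\in(0,1)$. Thus, $b=\E_\nu H(Y)\ge(1-o(1))\E Y$, which matches \eqref{eq:both}.

\paragraph{The second part.} Take $x$ and the first cluster of Lemma~\ref{lem:shield}, with $h=c$ and $N_1=N$, and add the single template $-e$. Then, $\ip x{-e}<0$. As $c\to0$, we have $x\to u$, and the cell of $x$ tends to $\{\ip ne\ge\mathsf M_N,\ \ip nu\ge-\ip ne\}$. Given $\ip ne\ge\mathsf M_N$, the variable $\ip ne$ has the law of $\mathsf M_{N+1}$. Hence, $b\to\E\phi(\mathsf M_{N+1})/\E\Phi(\mathsf M_{N+1})$, which vanishes as $N\to\infty$.

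\paragraph{The third part.} Take $x_0=(1,0)$, $x_1=(\cos\epsilon,-\sin\epsilon)$, and $x_2=(0,1)$. By \eqref{eq:stein}, as $\beta\to0$,
\[
\beta^{-1}\ip{\mu_0}{x_0-x_1}\to1-\cos\epsilon-\tfrac13\sin\epsilon .
\]
The limit is negative for small $\epsilon>0$. \qed

\section{Proof of Proposition~\ref{prop:finite}}

The event in question is $\{\sum_ip(n_i)(\ip{n_i}x-b+\epsilon)\le0\}$. By \eqref{eq:psi}, $\E_\nu e^{-\epsilon(X-b)}\le e^{\epsilon^2/2}$. Since $e^{py}\le1-p+pe^y$ for $p\in[0,1]$, we obtain
\[
\E\,e^{-\epsilon p(n)(X-b+\epsilon)}\le1-\alpha+\alpha\,\E_\nu e^{-\epsilon(X-b+\epsilon)}\le1-\alpha+\alpha e^{-\epsilon^2/2}.
\]
The claim follows from Markov's inequality and the independence of the observations. \qed

\end{document}
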